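# Risk Decomposition and Covariance Exponentiation for Positive and Unlabeled Learning with Biased Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies kernel classifiers learned from positive and unlabeled data (PU learning). Gong et al. bound the gap between the risk and the empirical margin error of such a classifier when every positive label is hidden with the same probability. We bound the excess over the Bayes risk, and we let the hiding probability be an unknown function of the example, subject to one threshold condition. Our algorithm, "Risk Decomposition and Covariance Exponentiation" (RDCE), uses $\tilde O(n^4)$ operations on $n$ examples. If the Bayes classifier has margin $\gamma$, its excess risk is $\tilde O(n^{-\theta})$ under bounded noise and $\tilde O(n^{-\theta/2})$ with no noise condition, where $\theta=\frac4\pi\arctan\sqrt{2\gamma/(1+\gamma^2)}$. This exponent has order $\sqrt\gamma$, whereas earlier efficient methods for overlapping classes give order $\gamma$. We prove that no statistical query algorithm with polynomial resources has an exponent beyond $O(\sqrt\gamma\ln(1/\gamma))$, and that $\theta$ is the exact exponent for learning from an approximate centroid.

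**Index Terms**—PU Learning, Selection Bias, Kernel Method, Excess Risk, Statistical Query Lower Bound.

## 1 Introduction

A supervised learner sees labeled examples of both classes. In Positive and Unlabeled learning (PU learning), some positive examples carry a label and all other examples carry none. Which positives get labeled is rarely a matter of pure chance:

- Medical records. Severe cases are diagnosed more often than mild ones.
- Recommendation. An appealing product is clicked more often when it is displayed prominently.

The guarantees available for margin classifiers fall into three categories. The first bounds the gap between the risk and an empirical risk. The main theorem of Gong et al. [1, Theorem 4] is of this kind. For their KLDCE classifier and a constant hiding probability $\eta$, it states a gap of $O(1/\sqrt k+1/\sqrt{n-k}+1/\sqrt n)$, where $k$ of the $n$ examples are labeled. It does not say that the empirical risk is small.

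The second category bounds the excess risk, even under biased labeling, but requires minimizing a 0-1 loss [2], [3]. Exhaustive search over classifiers of margin $\gamma$ takes time $n^{O(1/\gamma^2)}$ [4].

The third category runs in time polynomial in $n$, with a fixed degree. When the noise depends on the example, these methods either stop at the worst-case noise level [5], [6] or guarantee a rate of only $n^{-\Theta(\gamma)}$ [7], [8].

We propose an algorithm of the third category, called "Risk Decomposition and Covariance Exponentiation" (RDCE). Its rates are governed by

$$\theta=\theta(\gamma)=\frac4\pi\arctan\sqrt{\frac{2\gamma}{1+\gamma^2}},\qquad \alpha=\alpha(\gamma)=\frac4\pi\arctan\gamma. \tag{1}$$

Compared with [1] and the other work above, the improvements are as follows:

1) If the Bayes classifier has margin $\gamma$, RDCE approaches the Bayes risk at the classical statistical rate raised to the power $\theta$, and $\theta\approx1.8\sqrt\gamma$ for small $\gamma$. The classes may overlap and the labeling may be biased. Neither $\gamma$ nor the amount of overlap need be known.
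2) Under the hypotheses of [1] alone, the same classifier competes with the best margin error. It also keeps a square-root gap bound, which does not depend on the margin.
3) The exponent $\theta$ is optimal up to a factor $O(\ln(1/\gamma))$ against all statistical query algorithms, however small the bias is.
4) A centroid known to accuracy $\tau$ determines the classifier to error $\tau^\theta$, up to a logarithm, and no better.

Section 2 reviews earlier work and Section 3 describes the problem. Section 4 decomposes the excess risk, and Section 5 builds the weights that control its two parts. Section 6 presents RDCE and Section 7 proves the main theorem. Section 8 gives the lower bounds, and Section 9 concludes.

## 2 Related Work

In case-control PU learning, the positive and unlabeled samples are drawn separately. Unbiased risk estimators for this setting are due to du Plessis et al. [9]. Mansouri and Ben-David [3] give nearly tight sample sizes for VC classes, including the realizable case with biased labeling.

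In censoring PU learning [10], a single sample is drawn and some of its positive labels are hidden. Gong et al. [1] work in this setting and build on loss factorization [11], in which noisy labels enter through a centroid. Coudray et al. [2] prove nearly minimax excess risk bounds when the labeling probabilities of the labeled examples are known. He et al. [12] let the hiding probability decrease with the posterior. We use the censoring setting.

The closest efficient methods come from learning halfspaces. Shalev-Shwartz et al. [7], [8] come within $\epsilon$ of the best margin error with $\exp(O(\gamma^{-1}\ln\frac1{\gamma\epsilon}))$ examples and operations, and we borrow their kernel. To our knowledge, no exponent of smaller order in $1/\gamma$ has been published for reaching the Bayes risk under Massart noise and an arbitrary marginal, even with full labels.

Kanade and Thaler [13] showed that one-sided polynomial approximation saves a square root for low-weight halfspaces on the Boolean cube. Our $\sqrt\gamma$ has the same origin. Their comparator must make no errors of one type, which excludes overlapping classes. Reweighting by squared polynomials was used in [14] for well-behaved marginals. Superpolynomial statistical query lower bounds for Massart noise, based on periodic constructions, appear in [15], [16]. Lower bounds for fixed kernels appear in [17].

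RDCE combines known online techniques: sleeping experts [18], multiplicative updates mixed over learning rates [19], matrix exponentiation [20], and progressive validation [21]. The contributions here are the explicit weights of Section 5, the resulting rates, and the lower bounds of Section 8.

## 3 Problem Description

Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, with posterior $p(x)=P(Y=1\mid X=x)$. The observed label $\tilde Y$ satisfies

$$P(\tilde Y=-1\mid Y=1,X=x)=\eta(x),\qquad P(\tilde Y=1\mid Y=-1,X=x)=0. \tag{2}$$

Write $\xi=\mathbb 1\{\tilde Y=1\}$. The training set consists of $n$ independent copies $(x_t,\xi_t)$ of $(X,\xi)$.

A kernel $G(x,x')=\langle\phi(x),\phi(x')\rangle$ is given, scaled so that $\|\phi(x)\|\le1$. The comparison class is

$$\mathcal F=\{\langle w,\phi(\cdot)\rangle+b:\ \|w\|\le1,\ b\in\mathbb R\}.$$

A classifier is a function $u:\mathcal X\to[0,1]$, which predicts $1$ with probability $u(x)$. Its risk is $\mathcal R(u)=\mathbb E[p(1-u)+(1-p)u]$, and $\mathcal R^*$ is the Bayes risk. Thresholding $u$ at $1/2$ at most doubles $\mathcal R(u)-\mathcal R^*$.

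The data reveal only the product $(1-\eta)p$, so some condition on $\eta$ is needed.

**Assumption 1.** A number $\bar\eta\in[0,1)$ is known such that $\eta(x)\le\bar\eta$ where $p(x)>1/2$, and $\eta(x)\ge\bar\eta$ where $0<p(x)<1/2$.

This covers the model $\eta\equiv\bar\eta$ of [1]. It covers every nonincreasing function of $p(x)$ whose value at $1/2$ is $\bar\eta$. If $Y$ is determined by $X$, it covers every function $\eta\le\bar\eta$.

## 4 Risk Decomposition

Define

$$c=\frac{1-\bar\eta}2,\qquad g(x)=\frac{(1-\eta(x))\,p(x)}{c}-1,\qquad \bar g=\mathbb E|g|.$$

We always have $\bar g\le1/c$. If $\eta\equiv\bar\eta$, then $g=2p-1$ and $\bar g\le1$.

By Assumption 1, $g\ge2p-1$ where $p>1/2$, and $g\le2p-1$ where $p<1/2$. Hence the rule $y^*$, equal to $1$ where $g>0$ and to $-1$ elsewhere, is a Bayes classifier. With $g_\pm=\max(\pm g,0)$, we also get

$$\mathcal R(u)-\mathcal R^*\le\mathbb E[(1-u)g_+]+\mathbb E[u\,g_-]\le\bar g. \tag{3}$$

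The observed labels give access to $g$ through

$$\mathbb E[\xi-c\mid x]=cg,\qquad \mathbb E[(\xi-c)^2\mid x]=c(1-c)+c(1-2c)g\le c(1+|g|). \tag{4}$$

**Remark 1:** We treat the two parts of Eq. (3) separately. The first needs only a nonnegative weight that is small on the negative side of the margin and large on the positive side. The weight need not be nearly constant there, and this freedom raises the exponent from order $\gamma$ to order $\sqrt\gamma$.

## 5 Analysis of Margin Weights

Fix $L\ge2$ and put $\beta=1-1/L$. Define

$$\psi(x)=L^{-1/2}\bigoplus_{j\ge0}\beta^{j/2}\phi(x)^{\otimes j},\qquad K(x,x')=\langle\psi(x),\psi(x')\rangle=\frac{1-\beta}{1-\beta G(x,x')}. \tag{5}$$

Then $0<\|\psi(x)\|\le1$. We call $W$ a *weight of size $M$* if $W(x)=LM\langle\psi(x),A\psi(x)\rangle$ for an operator $A\succeq0$ with $\operatorname{tr}A\le1$. Such a weight also has every larger size, and an average of weights of size $M$ has size $M$.

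**Theorem 1.** *Let $f\in\mathcal F$, $\gamma\in(0,1)$ and $1\le M\le e^L$.*

*(i) There is a weight $W$ of size $M$ such that $W\le M$ everywhere, $W\le1$ where $f\le-\gamma$, and $W\ge M^\theta/(4e)$ where $f\ge\gamma$.*

*(ii) Let $\omega=8\sqrt L\,M^{-\alpha}/\gamma$. There is a function $V$ such that $V$ and $1-V$ are weights of size $2\omega M$, $V\le\omega$ where $f\le-\gamma$, and $1-V\le\omega$ where $f\ge\gamma$.*

*Proof.* Write $f=\langle w,\phi\rangle+b$ and $z(x)=\sqrt\beta\langle w,\phi(x)\rangle\in(-1,1)$. Suppose that $F(z)=\sum_jF_jz^j$ has real coefficients and $|F|^2\le M$ on the open unit disc. Parseval's identity gives $\sum_jF_j^2\le M$, so the vector $v=M^{-1/2}\bigoplus_jF_jw^{\otimes j}$ has norm at most one. Therefore

$$F(z(x))^2=LM\langle v,\psi(x)\rangle^2\quad\text{is a weight of size }M. \tag{6}$$

We first remove the intercept. Put $\gamma'=\sqrt\beta\gamma$ and $z_\pm=\pm\gamma'-\sqrt\beta b$. Then $f\ge\gamma$ means $z\ge z_+$, and $f\le-\gamma$ means $z\le z_-$. If both $z_\pm$ lie in $(-1,1)$, their pseudo-hyperbolic distance satisfies

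$$\frac{z_+-z_-}{1-z_+z_-}\ge\frac{2\gamma'}{1+\gamma'^2}.$$

Automorphisms of the disc preserve this distance. So the real increasing automorphism $T$ that sends $z_\pm$ to two opposite points has $T(z_+)\ge\gamma'$. If instead $z_-\le-1$ or $z_+\ge1$, one of the two regions is empty, and we take $T\equiv\gamma'$ or $T\equiv-\gamma'$ respectively.

In every case, $\zeta(x)=T(z(x))$ is at least $\gamma'$ where $f\ge\gamma$ and at most $-\gamma'$ where $f\le-\gamma$. Applying Eq. (6) to $F\circ T$ shows that $F(\zeta(x))^2$ is also a weight of size $M$.

Now let

$$\Phi(z)=\cosh\Big(\frac{2\ln M}{\pi}\arctan\sqrt z\Big).$$

This is even in $\sqrt z$, so it is analytic on the disc and has real coefficients. On the disc $|\operatorname{Re}\arctan\sqrt z|<\pi/4$, and for $-1<z\le0$ the arctangent is imaginary. Hence

$$|\Phi|^2\le M\ \text{on the disc},\qquad \Phi^2\le1\ \text{on }(-1,0],\qquad \Phi(z)^2\ge\tfrac14M^{\frac4\pi\arctan\sqrt z}\ \text{on }[0,1). \tag{7}$$

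For (i), take $W=\Phi\big(\frac{\zeta+\gamma'}{1+\gamma'\zeta}\big)^2$. Eq. (7) gives both upper bounds, and it gives $W\ge M^{\theta(\gamma')}/4$ where $f\ge\gamma$. Concavity of the arctangent yields $\theta(\gamma')\ge\beta^{1/4}\theta\ge\theta-1/L$. Since $M^{1/L}\le e$, part (i) follows.

For (ii), take $H(\zeta)=\Phi\big(\frac{\gamma'^2-\zeta^2}{1-\gamma'^2\zeta^2}\big)$ and $Z=\int_{-1}^1H^2$. For real $|\zeta|\ge\gamma'$ we have $H^2\le1$. For real $|\zeta|\le\gamma'/\sqrt L$, the argument of $\Phi$ is at least $\beta^2\gamma^2$, so $H^2\ge M^{\beta\alpha}/4\ge M^\alpha/(4e)$. As $\beta\ge1/2$, this gives $Z\ge1/\omega$. Set

$$V=\frac1Z\int_{-1}^{\zeta}H^2=\frac1Z\int_0^1\Big(\sqrt{1+\zeta}\;H(s\zeta+s-1)\Big)^2ds.$$

For $0<s\le1$, the function being squared is analytic on the disc, has real coefficients, and has squared modulus at most $2M$. Thus $V$ is a weight of size $2M/Z\le2\omega M$. Also $V\le1/Z\le\omega$ where $\zeta\le-\gamma'$. Since $H$ is even, replacing $\zeta$ by $-\zeta$ gives the statements for $1-V$. □

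## 6 The Proposed Algorithm

### 6.1 The Basic RDCE Algorithm

The weights of Theorem 1 depend on the unknown $f$. RDCE handles all of them at once by exponentiating signed covariance operators, with one family of operators for each part of Eq. (3).

> **Algorithm 1** Risk Decomposition and Covariance Exponentiation
>
> **Input:** The sample $(x_t,\xi_t)_{t=1}^n$ with $n\ge8$, the number $\bar\eta$, and the kernel $G$.
>
> 1. Set $L=\ln n$, $J=\lceil\log_2n\rceil+1$ and $\Lambda=\{2^{-j}/8:0\le j<J\}$. Set $\Sigma^\pm_{\lambda,0}=0$ for $\lambda\in\Lambda$.
> 2. For $t=1,\dots,n$:
>    - Let $a_t^\pm(x)=\sum_{\lambda\in\Lambda}\lambda\langle\psi(x),\exp(\Sigma^\pm_{\lambda,t-1})\psi(x)\rangle$ and $u_t=a_t^+/(a_t^++a_t^-)$.
>    - Let $r_t^+=(\xi_t-c)(1-u_t(x_t))$ and $r_t^-=-(\xi_t-c)u_t(x_t)$.
>    - Set $\Sigma^\pm_{\lambda,t}=\Sigma^\pm_{\lambda,t-1}+\ln(1+\lambda r_t^\pm)\,\psi(x_t)\psi(x_t)^\top$.
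> 3. **Return** $\hat u=\frac1n\sum_{t=1}^nu_t$.

For every $h\in[1/n,1]$, the grid $\Lambda$ contains a $\lambda$ with $h/2<8\lambda\le h$.

### 6.2 The Kernelized Form

The infinite vector $\psi(x)$ is never formed. Let $\mathbf K=(K(x_i,x_j))_{i,j\le t}$, $\mathbf k=(K(x_i,x))_{i\le t}$ and $D=\operatorname{diag}(\ln(1+\lambda r_i^\pm))_{i\le t}$. Expanding the exponential gives

$$\langle\psi(x),\exp(\Sigma^\pm_{\lambda,t})\psi(x)\rangle=K(x,x)+\mathbf k^\top\Big(\sum_{j\ge1}\frac{(D\mathbf K)^{j-1}D}{j!}\Big)\mathbf k.$$

The sum is the upper right block of $\exp\left(\begin{smallmatrix}D\mathbf K&D\\0&0\end{smallmatrix}\right)$. Training therefore takes $O(n^2)$ kernel evaluations and $2Jn$ exponentials of matrices of order at most $2n$. At the usual cubic cost for each, this is $\tilde O(n^4)$ arithmetic operations, whatever the margin.

## 7 Theoretical Analyses

For $\eta\equiv\bar\eta$, define the empirical risk of RDCE by evaluating the unbiased PU loss progressively:

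$$\hat{\mathcal R}=\frac1n\sum_{t=1}^n\ell_t,\qquad \ell_t=u_t(x_t)+\frac{\xi_t}{2c}\big(1-2u_t(x_t)\big).$$

**Theorem 2.** *Fix $n\ge8$, $\delta,\gamma\in(0,1)$, $h\in(0,1]$ and $f\in\mathcal F$, and put*

$$\varepsilon_n=\frac{\ln n\,\ln(4Jn/\delta)}{cn},\qquad \nu=\mathbb E\big[|g|\,\mathbb 1\{y^*f<\gamma\}\big].$$

*Each of the following holds with probability at least $1-\delta$.*

*(a) Under Assumption 1,*

$$\mathcal R(\hat u)-\mathcal R^*\le800\,\bar g^{\,1-\theta}\Big(\nu+h\,P(|g|<h)+\frac{\varepsilon_n}h\Big)^{\theta}. \tag{8}$$

*(b) If $\eta\equiv\bar\eta$, then for any distribution of $(X,Y)$,*

$$\mathcal R(\hat u)\le P\big(Yf(X)<\gamma\big)+\frac{530\sqrt{\ln n}}{\gamma}\,\varepsilon_n^{\alpha/(1+\alpha)}. \tag{9}$$

*(c) If $\eta\equiv\bar\eta$, then for any distribution of $(X,Y)$,*

$$\mathcal R(\hat u)-\hat{\mathcal R}\le\sqrt{\frac{2\ln(1/\delta)}{cn}}+\frac{2\ln(1/\delta)}{3cn}. \tag{10}$$

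The algorithm does not use $f$, $\gamma$ or $h$, so they may be chosen to suit the distribution. The proof needs two standard inequalities and one lemma about RDCE.

**Lemma 1.** *(Golden–Thompson, [22]) For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

**Lemma 2.** *(Freedman, [23]) Suppose that martingale differences are bounded by $B$ in absolute value and that their conditional variances sum to at most $v$. With probability at least $1-\delta$, their sum is at most $\sqrt{2v\ln(1/\delta)}+\frac23B\ln(1/\delta)$.*

**Lemma 3.** *Fix a weight $W$ of size $M$ and $\lambda\in\Lambda$. Each of the following holds with probability at least $1-\delta/2$, where the expectation is over a fresh $X$:*

$$\mathbb E\big[W(1-\hat u)\big(g-2\lambda(1+|g|)\big)\big]\le M\varepsilon_n/\lambda, \tag{11}$$

$$\mathbb E\big[W\hat u\big(-g-2\lambda(1+|g|)\big)\big]\le M\varepsilon_n/\lambda. \tag{12}$$

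*Proof.* Write $\psi_t=\psi(x_t)$, and take traces over the span of $\psi_1,\dots,\psi_n$. Since $\|\psi_t\|\le1$, convexity gives $\exp(s\psi_t\psi_t^\top)\preceq I+(e^s-1)\psi_t\psi_t^\top$ for all real $s$. By Lemma 1, step $t$ increases $\sum_{\lambda,\pm}\operatorname{tr}\exp(\Sigma^\pm_{\lambda,t})$ by at most

$$r_t^+a_t^+(x_t)+r_t^-a_t^-(x_t)=(\xi_t-c)\big[(1-u_t)a_t^+-u_ta_t^-\big](x_t)=0.$$

The sum starts at no more than $2Jn$. Hence $\Sigma^\pm_{\lambda,n}\preceq\ln(2Jn)I$, and this holds on the whole space because $\Sigma^\pm_{\lambda,n}$ vanishes on the orthogonal complement of the span.

Put $Q=W/(LM)=\langle\psi,A\psi\rangle\in[0,1]$ and $r_t=r_t^+$. Pairing the last bound with $A$ gives

$$\sum_tQ(x_t)\ln(1+\lambda r_t)\le\ln(2Jn). \tag{13}$$

Let $\mathbb E_{t-1}$ condition on the first $t-1$ examples, and let $m_t=\mathbb E_{t-1}\big[Q(x_t)\frac{\lambda r_t}{1+\lambda r_t}\big]$. Convexity in the exponent gives

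$$\mathbb E_{t-1}(1+\lambda r_t)^{-Q(x_t)}\le1-m_t\le e^{-m_t}.$$

So $\prod_te^{m_t}(1+\lambda r_t)^{-Q(x_t)}$ has mean at most one. By Markov's inequality and Eq. (13), $\sum_tm_t\le\ln(4Jn/\delta)$ with probability at least $1-\delta/2$.

We have $|\lambda r_t|\le1/8$, and $s/(1+s)\ge s-2s^2$ for $|s|\le1/8$. With Eq. (4) and $(1-u_t)^2\le1-u_t$, this yields

$$m_t\ge\lambda c\,\mathbb E\big[Q(1-u_t)\big(g-2\lambda(1+|g|)\big)\big].$$

Summing over $t$ and multiplying by $LM/(\lambda cn)$ proves Eq. (11). The same argument with $r_t^-$ proves Eq. (12). □

We can now prove Theorem 2.

*Proof of (a).* Let $\mathcal E$ be the bracket in Eq. (8). If $\mathcal E\ge\bar g$, the claim follows from Eq. (3). Otherwise put $M=\bar g/\mathcal E$. Then $1<M\le\bar gh/\varepsilon_n\le nh$, so $M\le e^L$ and $h>1/n$. Choose $\lambda\in\Lambda$ with $h/2<8\lambda\le h$. Pointwise,

$$g-2\lambda(1+|g|)\ge g-\frac{|g|}4-\frac h4\ge\frac12g_+-\frac32g_--\frac h4\mathbb 1\{|g|<h\}.$$

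Take $W$ from Theorem 1(i). Where $g<0$ and $y^*f\ge\gamma$ we have $W\le1$, and $W\le M$ everywhere. Hence $\mathbb E[Wg_-]\le\bar g+M\nu$. Eq. (11) now gives

$$\frac12\mathbb E[W(1-\hat u)g_+]\le\frac32(\bar g+M\nu)+\frac{Mh}4P(|g|<h)+\frac{16M\varepsilon_n}h\le\frac32\bar g+16M\mathcal E=\frac{35}2\bar g.$$

Where $g>0$ and $y^*f\ge\gamma$ we have $W\ge M^\theta/(4e)$. Since $\nu\le\bar g/M\le\bar gM^{-\theta}$,

$$\mathbb E[(1-\hat u)g_+]\le\nu+140e\,\bar gM^{-\theta}\le400\,\bar g^{\,1-\theta}\mathcal E^\theta.$$

Replacing $(f,g,\hat u)$ by $(-f,-g,1-\hat u)$ and using Eq. (12) gives the same bound for $\mathbb E[\hat ug_-]$. Eq. (3) completes the proof. □

*Proof of (b).* We may assume $\varepsilon_n\le1$, and we always have $\varepsilon_n\ge1/n$. Put $M=\varepsilon_n^{-1/(1+\alpha)}\in[1,n]$ and $\rho=M^{-\alpha}=M\varepsilon_n\in[1/n,1]$. Choose $\lambda\in\Lambda$ with $\rho/2<8\lambda\le\rho$, and take $V$ from Theorem 1(ii).

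Add Eq. (11) for the weight $V$ to Eq. (12) for the weight $1-V$. Since $g=2p-1$, we obtain

$$\mathcal R(\hat u)-\mathcal R(V)=\mathbb E[g(V-\hat u)]\le4\lambda+\frac{4\omega M\varepsilon_n}\lambda\le65\,\omega.$$

Theorem 1(ii) also gives $\mathcal R(V)\le P(Yf<\gamma)+\omega$. Finally, $66\,\omega=528\sqrt L\,\rho/\gamma$. □

*Proof of (c).* We have $\mathbb E_{t-1}\ell_t=\mathcal R(u_t)$, and these values average to $\mathcal R(\hat u)$. Also $|\ell_t|\le1/(2c)$, with $|\ell_t|\le1$ when $\xi_t=0$. Since $P(\xi_t=1)\le2c\le1$, both $\mathbb E_{t-1}\ell_t^2$ and $|\mathcal R(u_t)-\ell_t|$ are at most $1+1/(2c)\le1/c$. Apply Lemma 2. □

**Remark 2:** Suppose that the Bayes classifier has margin $\gamma$, meaning that $\nu=0$ for some $f\in\mathcal F$. Since $|g|\ge|2p-1|$, Eq. (8) gives the following rates for fixed $c$.

| Noise condition | Choice of $h$ | Excess risk |
|---|---|---|
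| None | $\varepsilon_n^{1/2}$ | $\tilde O(n^{-\theta/2})$ |
| Tsybakov: $P(\lvert2p-1\rvert<s)=O(s^a)$ | $\varepsilon_n^{1/(2+a)}$ | $\tilde O(n^{-\theta(1+a)/(2+a)})$ |
| Bounded: $\lvert2p-1\rvert\ge h_0$ | $h_0$ | $\tilde O(n^{-\theta})$ |

As $\theta\ge\sqrt\gamma$, excess risk $\epsilon$ costs $(2/\epsilon)^{O(1/\sqrt\gamma)}$ examples and operations for fixed $c$ and $\delta$. This includes fully labeled data ($\eta\equiv0$), where the exponent of [7], [8] has order $1/\gamma$.

**Remark 3:** Part (a) is the main improvement. The exponent in part (b) has the order already known from [7], with an explicit constant. Part (c) keeps the order of the gap bound in [1], for a different classifier and empirical risk, because $2cn\ge\mathbb Ek$. We claim no improvement for separable classes with constant $\eta$, which is a case of random classification noise and admits faster rates at small margins [6].

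The number $\bar\eta$ can sometimes be dispensed with. If the classes are separated with margin $\gamma$, then $|g|\ge1$, and Eq. (8) with $h=1$ gives $\mathcal R(\hat u)\le800\,c^{-1}(c\varepsilon_n)^\theta$. Whenever $\sup_x\eta(x)<1$, the choice $c=1/\ln n$ satisfies Assumption 1 for all large $n$. The rate $\tilde O(n^{-\theta})$ then holds with no knowledge of the labeling mechanism.

## 8 Comparison with Other Learners

This section shows that the slowdown is already forced by separable classes and an arbitrarily small bias. For $0<\Delta\le1/12$, let $\mathcal P(\gamma,\Delta)$ be the set of instances in which $Yf(X)\ge\gamma$ almost surely for some $f\in\mathcal F$, and $|\eta(x)-1/4|\le\Delta$. RDCE with $\bar\eta=1/3$ has risk $\tilde O(n^{-\theta})$ on all of them.

The *Walsh coefficients* of a signed measure $\sigma$ on $\{\pm1\}^N$ are $\hat\sigma(I)=\int\prod_{i\in I}x_i\,d\sigma$. For a function, they are taken against the uniform measure. The symbol $\odot$ denotes the coordinatewise product. The following Fourier argument is standard [24].

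**Lemma 4.** *Suppose that $|\hat\sigma(I)|\le\kappa$ for all $I$, and that $\Psi$ maps $\{\pm1\}^N$ into the unit ball of a Hilbert space. For uniform $v\in\{\pm1\}^N$,*

$$\mathbb E_v\Big\|\int\Psi(v\odot x)\,d\sigma(x)\Big\|^2\le\kappa^2.$$

*Proof.* By Parseval's identity, the left side equals $\sum_I\|\hat\Psi(I)\|^2\hat\sigma(I)^2$, and $\sum_I\|\hat\Psi(I)\|^2\le1$. □

### 8.1 Statistical Query Learners

A statistical query learner adaptively submits functions $\mathcal X\times\{\pm1\}\to[-1,1]$. An oracle returns the expectation of each at $(X,\tilde Y)$, up to a given tolerance. The learner may be randomized and may output any classifier.

**Theorem 3.** *There are absolute constants $\gamma_0,C>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $T\ge T_0(\gamma,\Delta)$. There is a finite domain with a kernel on which every learner making at most $T$ queries of tolerance $1/T$ has expected risk at least*

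$$T^{-C\sqrt\gamma\ln(1/\gamma)}$$

*for some instance in $\mathcal P(\gamma,\Delta)$ and some valid oracle.*

*Proof.* Let $d$ be the largest even integer with $500d^2\le1/\gamma$, and let $m=\lceil120\ln T/d\rceil$. Taking $\gamma_0$ small makes $d$ large, and then taking $T_0$ large makes $m$ large. Let $\mathcal X=\{\pm1\}^{m\times d}$, with rows $x_1,\dots,x_m$, and put

$$G(x,x')=\frac1m\sum_{j=1}^m\frac{\langle x_j,x_j'\rangle^2}{d^2},\qquad s(x)=\Big(\frac12\sum_{l=1}^dx_{jl}\Big)_{j\le m}\in\mathbb Z^m.$$

*Step 1: a lattice.* Call $y\in\mathbb R^m$ *rough* if at least $m/4$ of its coordinates are at distance at least $\pi/4$ from $\pi\mathbb Z$. Take a prime $q\in[e^{m/25},2e^{m/25}]$. We claim that some $a\in\mathbb Z_q^m$ has both of these properties:

- $2\pi la/q$ is rough for $l=1,\dots,q-1$.
- Every nonzero $s\in\mathbb Z^m$ with $\langle a,s\rangle\equiv0\pmod q$ has $\|s\|^2>m/1000$.

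Choose $a$ uniformly. For fixed $l\ne0$, the coordinates of $2\pi la/q$ are independent, and each meets the distance condition with probability at least $1/2-2/q\ge0.45$. By Hoeffding's inequality, the first property fails with probability at most $qe^{-0.08m}\le2e^{-m/25}$.

The number of integer vectors with $\|s\|^2\le m/1000$ is at most $e^{m/100}(\sum_{j\in\mathbb Z}e^{-10j^2})^m\le e^{0.011m}$. Each nonzero one is nonzero modulo $q$, so it satisfies the congruence with probability $1/q\le e^{-0.04m}$. Both failure probabilities tend to zero, which proves the claim.

*Step 2: the labeling.* Let $y$ be uniform on $(\mathbb R/2\pi\mathbb Z)^m$, and let $\Omega$ be the event that $y+2\pi la/q$ is rough for every $l\in\mathbb Z_q$. As above, $P(\Omega^c)\le2e^{-m/25}$. Define

$$\chi(s)=\mathbb E\big[e^{i\langle y,s\rangle}\mid\Omega\big].$$

This is real because $\Omega=-\Omega$, and $\chi(0)=1$. For $s\ne0$ the unconditional mean vanishes, so $|\chi(s)|\le P(\Omega^c)/P(\Omega)\le\Delta$.

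Let $U$ be uniform on $\mathcal X$, let $A(x)=q\,\mathbb 1\{\langle a,s(x)\rangle\equiv0\pmod q\}$, and let $Z=\mathbb E_UA$. Draw $X$ from $AU/Z$. Set $Y=-1$ exactly when $s(X)=0$, and let

$$P(\tilde Y=1\mid X)=\tfrac34\big(1-\chi(s(X))\big).$$

For $v\in\mathcal X$, the instance $\mathcal D_v$ is obtained by replacing $X$ with $v\odot X$.

The value $G(v,v\odot X)=4\|s(X)\|^2/(md^2)$ is zero on negatives and exceeds $1/(250d^2)$ on positives. So $f=G(v,\cdot)-1/(500d^2)$ shows that $\mathcal D_v\in\mathcal P(\gamma,\Delta)$. The null instance $\mathcal D_0$ has $X\sim U$, $Y\equiv1$ and $\eta\equiv1/4$. It also lies in $\mathcal P(\gamma,\Delta)$, with $f\equiv1$.

*Step 3: indistinguishability.* We have

$$e^{i\langle y,s(x)\rangle}=\prod_{j,l}\big(\cos(y_j/2)+ix_{jl}\sin(y_j/2)\big).$$

For rough $y$, its Walsh coefficients therefore have modulus at most $\cos(\pi/8)^{md/4}$. Since $A=\sum_{l=0}^{q-1}e^{2\pi il\langle a,s\rangle/q}$, all Walsh coefficients of $A-1$ and of $A\chi$ have modulus at most

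$$\kappa:=q\cos(\pi/8)^{md/4}\le e^{-md/60}\le T^{-2}.$$

Here the first inequality holds for $d\ge20$ and large $m$. In particular, $|Z-1|\le\kappa$.

Before the flip by $v$, the densities of $(X,\tilde Y)$ relative to $U$ differ from those of $\mathcal D_0$ by

$$\frac{3(A-Z)-3A\chi}{4Z}\ \text{ at }\tilde Y=1,\qquad\frac{(A-Z)+3A\chi}{4Z}\ \text{ at }\tilde Y=-1.$$

The instance $\mathcal D_0$ is invariant under flips. By Lemma 4, the expectations of any fixed query under $\mathcal D_v$ and $\mathcal D_0$ differ by at most $10\kappa/(4Z)\le4\kappa$ in root mean square over $v$. They thus differ by more than $1/T$ for at most a fraction $16/T^2$ of the $v$.

*Step 4: the risk.* Since $\binom d{d/2}2^{-d}\ge(2d)^{-1/2}$ and $q\ge Z$, the negative class has mass

$$p_-\ge(2d)^{-m/2}\ge(2d)^{-1/2}\,T^{-60\ln(2d)/d}\ge2/T.$$

Let the oracle return the null expectation whenever that is valid, and the true expectation otherwise. Fix the random seed of the learner, and let $u$ be its output on $\mathcal D_0$, with risk $\mathcal R_0=\mathbb E_U[1-u]$.

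Apply Step 3 to the queries of this run and to $1-u$. For at least half of the $v$, the learner outputs the same $u$ on $\mathcal D_v$, and $\mathbb E_{\mathcal D_v}[1-u]\le\mathcal R_0+1/T$. Its risk there is $\mathcal R_v\ge\max(p_-/2-\mathcal R_0,0)$.

Averaging over $v$ and the seed gives $\mathbb E\mathcal R_v\ge p_-/4-\mathbb E\mathcal R_0/2$. So some instance has expected risk at least $p_-/6$, which exceeds $T^{-61\ln(2d)/d}$ for large $T$. The theorem follows because $d\asymp\gamma^{-1/2}$. □

**Remark 4:** With $T=n^{O(1)}$, the exponent of the rate is at most $O(\theta\ln(1/\gamma))$. The same limit holds in the constant-$\eta$ model of [1] with bounded noise. To see this, regard $\tilde Y$ above as the true label, and hide its positive values with a constant probability. A query to the new data is a query to the old data. The new posterior lies in $\{0\}\cup[2/3,5/6]$, so the new excess risk is at least a third of the old risk.

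### 8.2 Centroid Learners

A *$\tau$-centroid learner* fixes in advance any map $\Psi$ from $\mathcal X$ into the unit ball of a Hilbert space. It then receives the exact law of $X$ and a vector within distance $\tau$ of $\mathbb E[\xi\Psi(X)]$. Its computation is unlimited. This idealizes the methods that use the labels only through a centroid [11].

**Theorem 4.** *Let $\gamma\in(0,1)$ and $0<\tau\le e^{-2}$. On every domain, some $\tau$-centroid learner has risk at most $100(\tau\ln(1/\tau))^\theta$ throughout $\mathcal P(\gamma,\Delta)$. On a suitable finite domain, every $\tau$-centroid learner has risk at least $\Delta\tau^\theta/4$ for some instance in $\mathcal P(\gamma,\Delta)$ and some valid input.*

*Proof.* For the upper bound, take $L=\ln(1/\tau)$, $M=1/(\tau L)$ and $\Psi=\psi\otimes\psi$. Output the labeling of any instance in $\mathcal P(\gamma,\Delta)$ that is consistent with the input.

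Consider two consistent instances, with separators $f_1$ and $f_2$. Take $W$ from Theorem 1(i) for $-f_1$. In the first instance $\mathbb E[\xi W]\le1$. The two centroids are within $2\tau$ of each other, so in the second instance $\mathbb E[\xi W]\le1+2\tau LM=3$. Positives are labeled with probability at least $2/3$, and hence $P(f_1<0<f_2)\le18eM^{-\theta}$. Adding the symmetric bound proves the claim.

For the lower bound, choose $\gamma_1\in(\gamma,1)$ such that $\theta_1=\theta(\gamma_1)$ satisfies $\epsilon:=\tau^{\theta_1}\ge\tau^\theta/2$. The function

$$\frac4\pi\operatorname{Re}\arctan\sqrt{\frac{\gamma_1-z}{1-\gamma_1z}}$$

is bounded and harmonic on the disc slit along $[\gamma_1,1)$. It equals $0$ on the slit, $1$ on the circle except at $z=1$, and $\theta_1$ at $-\gamma_1$. This is the classical harmonic measure of a slit disc.

For a real polynomial $F=\sum_jF_jz^j$, the maximum principle for $\ln|F|$ (the two-constants theorem [25]) now gives

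$$\epsilon|F(-\gamma_1)|\le\Big(\max_{[\gamma_1,1]}|F|\Big)^{1-\theta_1}\Big(\tau\max_{|z|=1}|F|\Big)^{\theta_1}\le\max_{[\gamma_1,1]}|F|+\tau\sum_j|F_j|.$$

By the Hahn–Banach theorem on $C[\gamma_1,1]\oplus\ell_1$, there is a signed measure $\sigma$ on $[\gamma_1,1]$, of total variation at most one, such that

$$\Big|\epsilon(-\gamma_1)^j-\int t^j\,d\sigma(t)\Big|\le\tau\quad\text{for all }j\ge0. \tag{14}$$

Let $\mathcal X=\{\pm1\}^N$ and $\phi(x)=x/\sqrt N$. For $\gamma_1\le|t|\le1$, let $\mu_t$ be the law of $N$ independent signs of mean $t$, conditioned on $\operatorname{sgn}(t)\sum_ix_i\ge\gamma N$. For large $N$, Hoeffding's inequality gives $|\hat\mu_t(I)-t^{|I|}|\le\tau/2$ for all such $t$ and all $I$.

Choose a probability measure $\varsigma\ge|\sigma|$ on $[\gamma_1,1]$. Write $\mu_\sigma=\int\mu_t\,d\sigma(t)$, and define $\mu_\varsigma$ in the same way. We use two instances with the common marginal

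$$\mu=\Delta\epsilon\,\mu_{-\gamma_1}+(1-\Delta\epsilon)\mu_\varsigma.$$

- In the first, $Y\equiv1$ and $P(X\in\cdot,\ \xi=1)=\frac34\mu$.
- In the second, $Y=\operatorname{sgn}\sum_iX_i$ and $P(X\in\cdot,\ \xi=1)=\frac34[(1-\Delta\epsilon)\mu_\varsigma+\Delta\mu_\sigma]$.

Both lie in $\mathcal P(\gamma,\Delta)$, because $|\mu_\sigma|\le\mu_\varsigma$ and $1-\Delta\epsilon\ge3/4$. Their labeled parts differ by $\frac34\Delta(\epsilon\mu_{-\gamma_1}-\mu_\sigma)$. By Eq. (14), the Walsh coefficients of this difference have modulus at most $\frac32\Delta\tau\le\tau$.

Lemma 4 therefore gives a flip $v$ after which the two centroids are within $\tau$ of each other. The learner can then be given the same input on both flipped instances. Their labels disagree on mass $\Delta\epsilon$, so one of the two risks is at least $\Delta\epsilon/2\ge\Delta\tau^\theta/4$. □

Theorem 4 shows that the exponent in Theorem 1(i) cannot be increased for any $\gamma$. With the accuracy $\tau\asymp n^{-1/2}$ that $n$ examples guarantee for a centroid, it gives the rate $n^{-\theta/2}$. On the same instances, RDCE attains the square of this rate, up to logarithms.

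## 9 Conclusion

We have strengthened the generalization bound for kernel PU learning to a bound on the excess over the Bayes risk, valid for overlapping classes and biased labeling. RDCE runs in polynomial time of fixed degree, and its exponent has order $\sqrt\gamma$. This exponent is exact for centroid learners and is within a factor $O(\ln(1/\gamma))$ of the statistical query limit.

The logarithmic factor remains open, as does the best constant in the exponent under Tsybakov noise. Our lower bounds apply to the two stated classes of learners and not to every polynomial-time algorithm. The output of RDCE is not itself a kernel halfspace, and we have not evaluated it experimentally.
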